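# A second-order oracle inequality for covariance estimation by unbiased risk estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the covariance of a random process from $n$ independent copies by averaging $M$ projection estimators. The weights are computed from medians of blockwise unbiased risk estimates. Assuming only finite fourth moments, we prove an oracle inequality with leading constant one and a remainder of order $(\log M/n)^2$, where earlier inequalities have a remainder of order $1/n$. For nested models the remainder is of order $n^{-2}$ for every $M$. If the process is also Gaussian, the risk is at most $1+C/n$ times that of the oracle. Lower bounds show that both orders are optimal.

## 1 Introduction

Kriging, functional principal component analysis and many other methods require an estimate of the covariance of a stochastic process. Bigot, Biscay, Loubes and Muñiz-Alvarez [BBLM] obtained nonparametric estimators which are non-negative definite by projecting the process onto finitely many functions. This paper is concerned with the cost of choosing these functions from the data.

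Let $X$ be a centred process with finite fourth moments, observed through $n$ independent copies at $p$ fixed points, and let $\Sigma$ be its covariance matrix at these points. Each model $m$ of a collection $\mathcal M$ of cardinality $M$ provides an estimator $\hat\Sigma_m$ with Frobenius risk $R(m)$. Set $R^*=\min_mR(m)$. Lescornel, Loubes and Chabriac [LLC] select $\hat m$ by the Unbiased Risk Estimation (U.R.E.) method and prove that, for all $\alpha>0$,
$$\mathbb E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le(1+\alpha^{-1})R^*+(4+\alpha)\frac{\operatorname{tr}\Phi}{n}.\tag{1}$$
Here $\operatorname{tr}\Phi/n$ is the risk of the empirical covariance, which therefore satisfies (1) too.

Penalized procedures for this problem were studied in [BBLM], with $\Phi$ known, and by Biscay, Lescornel and Loubes [BLL], with $\Phi$ estimated. Their bounds on the quadratic risk require more than eight and more than twelve moments respectively. They have a leading constant larger than one and a remainder of order $1/n$. For banded Gaussian covariances, Li and Zou [LZ] give asymptotic results on the U.R.E. method.

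Leading constant one is known in the Gaussian mean model with noise variance $\sigma^2$, which corresponds to $\sigma^2\asymp1/n$. There the optimal remainder is $\sigma^2\log M$ (Leung and Barron [LB], Bellec [B]), and it drops to $C\sigma^2$ for nested models (Bellec and Yang [BY]). See Peng [P] for a recent account.

In this work we show that the cost is of smaller order in covariance estimation. Under the assumptions of [LLC], we construct a convex combination $\tilde\Sigma$ of the $\hat\Sigma_m$ such that, for $M\ge2$,
$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\le R^*+\frac{C}{s^6}\Big(\frac{\kappa\|\Sigma\|\log M}{n}\Big)^2.$$
Here $\kappa$ is the kurtosis of the process, which need not be known. The number $s>0$ depends only on the models, and equals one for nested models and for orthogonal functions. For nested models the logarithm can be removed. Averaging is necessary, since no rule which selects a single model can satisfy such a bound.

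Section 2 sets out the framework and Section 3 constructs the estimator. Section 4 contains the oracle inequalities and the lower bounds. Section 5 treats some examples, and the proofs are collected in the Appendix.

## 2 The statistical framework

We observe independent copies $x_1,\dots,x_n$ of $x=(X(t_1),\dots,X(t_p))^\top$, where $\mathbb Ex=0$, $\mathbb E|x|^4<\infty$ and $\Sigma=\mathbb Exx^\top\ne0$. We write
$$U_i=x_ix_i^\top-\Sigma,\qquad S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad\Phi=\operatorname{Var}(\operatorname{vec}(xx^\top)).$$
Matrices carry the Frobenius norm $\|\cdot\|$ and its inner product. The letters $C,c$ denote positive universal constants.

The *kurtosis* $\kappa\ge1$ is the smallest number such that
$$\mathbb E(v^\top x)^4\le\kappa\,(v^\top\Sigma v)^2\quad\text{for all }v\in\mathbb R^p.$$
This parameter is standard in robust covariance estimation [MZ]. It is finite by compactness of the unit sphere of the range of $\Sigma$, so it involves no further assumption. For a Gaussian process $\kappa=3$.

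A model $m$ is a finite set of functions $g_\lambda$. Let $\Pi_m$ be the orthogonal projector onto the span of the vectors $(g_\lambda(t_j))_{j\le p}$, $\lambda\in m$. Set $\hat\Sigma_m=\Pi_mS\Pi_m$, $\Sigma_m=\Pi_m\Sigma\Pi_m$ and
$$\ell_m=\|\hat\Sigma_m-\Sigma\|,\qquad d_{mk}=\|\hat\Sigma_m-\hat\Sigma_k\|.$$
By orthogonality,
$$R(m)=\mathbb E\ell_m^2=\|\Sigma-\Sigma_m\|^2+\frac1n\mathbb E\|\Pi_mU_1\Pi_m\|^2.\tag{2}$$

The *separation* $s\in(0,1]$ is the smallest non-zero singular value of the matrices $\Pi_m-\Pi_k$, with $s=1$ if they all vanish. It equals one whenever the projectors commute. This covers nested models built on arbitrary functions, and arbitrary models built on functions which are orthogonal on the design.

We shall use the following maximal inequality of Móricz [M]; see also [MSS].

**Proposition 2.1.** *Let $\gamma\ge1$ and $\beta>1$. Let $g\ge0$ be superadditive, that is, $g(i,j)+g(j,k)\le g(i,k)$ for $i<j<k$. If real random variables $Z_0,\dots,Z_q$ satisfy $\mathbb E|Z_j-Z_i|^\gamma\le g(i,j)^\beta$ for all $i<j$, then*
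$$\mathbb E\max_{i\le q}|Z_i-Z_0|^\gamma\le C_{\gamma,\beta}\,g(0,q)^\beta.$$

## 3 Model aggregation approach

The construction has two steps. We first estimate the differences $\ell_m^2-\ell_k^2$, and then turn these estimates into weights.

Let $K$ be odd and $n\ge2K$. Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_K$ whose sizes $n_j$ differ by at most one. Let $S_j$ be the mean of $x_ix_i^\top$ over $I_j$, and set
$$\hat\gamma_{m,j}^2=\frac1{n_j-1}\sum_{i\in I_j}\|\Pi_m(x_ix_i^\top-S_j)\Pi_m\|^2,\qquad\hat R_j(m)=\|S_j-\hat\Sigma_m\|^2+\frac{2\hat\gamma_{m,j}^2}{n}.$$
Note that $\hat\Sigma_m$ is still computed from the whole sample. For $K=1$ this is the criterion of [LLC].

**Proposition 3.1.** *For every block, $\mathbb E\hat R_j(m)=R(m)+\operatorname{tr}\Phi/n_j$.*

We compare two models through
$$\hat\Delta(m,k)=\operatorname*{median}_{1\le j\le K}\big(\hat R_j(m)-\hat R_j(k)\big).$$
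For a probability vector $\theta$ on $\mathcal M$, let $\hat\Sigma_\theta=\sum_m\theta_m\hat\Sigma_m$ and
$$\mathcal C(\theta,k)=\|\hat\Sigma_\theta-\hat\Sigma_k\|^2+\sum_m\theta_m\Big(\hat\Delta(m,k)-\frac12d_{mk}^2\Big).$$
Our estimator is
$$\tilde\Sigma=\hat\Sigma_{\hat\theta},\qquad\hat\theta\in\arg\min_\theta\max_k\mathcal C(\theta,k).$$
It is non-negative definite and is obtained by convex minimization. When $n<2K$ we put $\tilde\Sigma=0$.

Min–max rules based on medians of pairwise comparisons appear in Lerasle and Oliveira [LO]. The quadratic terms come from $Q$-aggregation [DRZ]. The next statement adapts Proposition 3.2 of [B] to comparisons which are not differences of a single criterion.

**Proposition 3.2.** *Let $n\ge2K$ and $e_{mk}=|\hat\Delta(m,k)-(\ell_m^2-\ell_k^2)|$. For every $k\in\mathcal M$,*
$$\|\tilde\Sigma-\Sigma\|^2\le\ell_k^2+\max_m\Big(e_{mk}-\frac12d_{mk}^2\Big).$$

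## 4 Oracle inequalities with the blockwise U.R.E. method

Set $\omega=\kappa\|\Sigma\|K/n$.

**Theorem 4.1.** *Let $\mathcal M$ be any finite collection and let $K\ge\max(21,\log M)$ be odd. Then*
$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\le\mathbb E\min_m\|\hat\Sigma_m-\Sigma\|^2+Cs^{-6}\omega^2.\tag{3}$$
*The same inequality holds without the expectations, with probability at least $1-e^{-K}$. Moreover, whatever the value of $s$,*
$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\le R^*+C\omega\Big(\sqrt{R^*}+\sqrt{\operatorname{tr}\Phi/n}+\omega\Big).\tag{4}$$

The benchmark in (3) is at most $R^*$. Hence, for every process and every collection covered by (1), the leading constant becomes one and the remainder becomes $O(n^{-2})$.

To compare (4) with (1), optimize the latter in $\alpha$. This gives $R^*+\sqrt{\operatorname{tr}\Phi/n}\,\big(2\sqrt{R^*}+4\sqrt{\operatorname{tr}\Phi/n}\big)$. In (4) the outer factor, of order $n^{-1/2}$, is replaced by $\omega$, of order $K/n$.

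The gain comes from two features of covariance matrices. Let $\delta$ be the norm of $\Sigma$ on the subspace where two models differ. The error $e_{mk}$ is then of order $\sqrt{\omega\delta}\,d_{mk}+\omega\delta$. On the other hand, positivity forces $d_{mk}$ to be at least of order $\delta$. So the error can exceed $d_{mk}^2/2$ only when $d_{mk}$ is at most of order $\omega$.

For nested models, a fixed number of blocks is enough.

**Theorem 4.2.** *If the ranges of the $\Pi_m$ are totally ordered by inclusion and $K=101$, then for all $n$, $p$ and $M$,*
$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\le R^*+C\frac{\kappa^2\|\Sigma\|^2}{n^2}.$$

Under a mild non-degeneracy condition the remainders can be absorbed into the oracle risk.

**Corollary 4.3.** *Suppose that $\mathbb E(v^\top x)^4\ge(1+\eta)(v^\top\Sigma v)^2$ for all $v$, with $0<\eta\le1$. In the settings of Theorems 4.1 and 4.2 respectively,*
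$$\mathbb E\|\tilde\Sigma-\Sigma\|^2\le\Big(1+\frac{C\kappa^2K^2}{s^6\eta n}\Big)R^*\qquad\text{and}\qquad\mathbb E\|\tilde\Sigma-\Sigma\|^2\le\Big(1+\frac{C\kappa^2}{\eta n}\Big)R^*.$$

If a single model is wanted, one can keep the leading constant of (1) together with the new remainder.

**Proposition 4.4.** *In the setting of Theorem 4.1, let $n\ge2K$, $\alpha\ge1$ and $\varepsilon=1/(8+8\alpha)$. If $\check m$ minimizes $\max_k\big(\hat\Delta(m,k)-\varepsilon d_{mk}^2\big)$, then*
$$\mathbb E\|\hat\Sigma_{\check m}-\Sigma\|^2\le(1+\alpha^{-1})R^*+C\alpha^3s^{-6}\omega^2.$$

We now turn to optimality.

**Theorem 4.5.**

*(a) There are two nested models such that, for every $n$ and every estimator $\bar\Sigma$, some law with $\kappa\le3$ satisfies*
$$\mathbb E\|\bar\Sigma-\Sigma\|^2\ge R^*+c\,\|\Sigma\|^2/n^2.$$

*(b) Let $441\le M\le e^{\sqrt n}$. There is a collection of at most $M$ models, with $s\ge1/15$, such that for every estimator $\bar\Sigma$, some law with $\kappa\le3$ satisfies*
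$$\mathbb E\|\bar\Sigma-\Sigma\|^2\ge\mathbb E\min_m\|\hat\Sigma_m-\Sigma\|^2+c\,\big(\|\Sigma\|\log M/n\big)^2.$$

*(c) There are two models, with $s=1$, such that for every selection rule $\bar m$, some Gaussian law with $\|\Sigma\|^2\le5$ satisfies*
$$\mathbb E\|\hat\Sigma_{\bar m}-\Sigma\|^2\ge R^*+\frac1{2\sqrt n}-\frac8n.$$

Thus the dependence on $n$ in Theorem 4.2 cannot be improved, nor can the dependence on $n$ and $M$ in (3) when $\log M\le\sqrt n$. Part (c) is the usual suboptimality of selectors [JRT], and applies in particular to the estimator of [LLC].

We do not claim that the dependence on $\kappa$ and $s$ is optimal, or that $\log^2M$ is needed against the larger benchmark $R^*$. The universal constants given by the proofs are large.

## 5 Examples

**Example 1.** Let $x$ be standard Gaussian, with nested models of dimensions $1,\dots,M$. Then $R(m)=p-m+m(m+1)/n$ and $\operatorname{tr}\Phi=p(p+1)$. When $p\ge n\ge2$, the remainder in (1) exceeds $4R^*$. The remainder in Theorem 4.2 is $Cp/n^2$.

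**Example 2.** The simulations of [LLC] also use the Brownian bridge and a cosine series with independent uniform coefficients, both with nested models. In both cases $\kappa\le3$ and one can take $\eta=4/5$. The risk of $\tilde\Sigma$ is therefore at most $(1+C/n)R^*$, uniformly in $p$ and $M$.

**Example 3.** Let $x$ be multivariate Student with five degrees of freedom, so that $\kappa=9$ and the moment conditions of [BBLM, BLL] fail. Take all subsets of size at most $q$ of $p$ functions which are orthogonal on the design. Since $\log M\le q\log(ep)$, the smallest admissible $K$ gives a risk of at most $\big(1+Cq^2\log^2(ep)/n\big)R^*$.

## 6 Appendix

If $n<2K$, then $\|\tilde\Sigma-\Sigma\|^2=\|\Sigma\|^2\le4\omega^2$ and Theorems 4.1 and 4.2 are immediate. In proving the upper bounds we therefore assume $n\ge2K$. Put
$$Q_m=I-\Pi_m,\qquad P_mA=\Pi_mA\Pi_m,\qquad\zeta_j=S_j-\Sigma,$$
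$$w_j=\frac{n_j}n,\qquad n_0=\lfloor n/K\rfloor\ge\frac n{2K},\qquad a=\frac{\kappa\|\Sigma\|}{n_0}\le2\omega.$$
For a deterministic matrix $A$ and a self-adjoint operator $B$ on matrices, let
$$N(A)^2=\mathbb E\langle A,U_1\rangle^2,\qquad h(B)^2=\mathbb E\langle BU_1,U_2\rangle^2,$$
$$H_j(B)=\frac1{n(n_j-1)}\sum_{i\ne i'\in I_j}\langle BU_i,U_{i'}\rangle.$$
The seminorm $N$ depends only on the symmetric part of its argument, and $N(A)^2\le\mathbb E(x^\top Ax)^2$. A seminorm applied to a random matrix is evaluated at the realized value of that matrix.

**Proof of Proposition 3.1.** Expanding the squares gives $\hat\gamma_{m,j}^2=n_j\langle P_m\zeta_j,\zeta_j\rangle-nH_j(P_m)$. Hence
$$\hat R_j(m)=\ell_m^2+\|\zeta_j\|^2+2\langle\Sigma,\zeta_j\rangle-2\langle P_m(S-w_j\zeta_j),\zeta_j\rangle-2H_j(P_m).\tag{5}$$
The matrix $S-w_j\zeta_j$ is independent of block $j$, so the last three terms are centred. Finally $\mathbb E\|\zeta_j\|^2=\operatorname{tr}\Phi/n_j$. ∎

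**Proof of Proposition 3.2.** Let $v(\theta)=\sum_m\theta_m\|\hat\Sigma_m-\hat\Sigma_\theta\|^2$. For every matrix $A$,
$$\sum_m\theta_m\|\hat\Sigma_m-A\|^2=v(\theta)+\|\hat\Sigma_\theta-A\|^2.\tag{6}$$
In particular $\sum_{m,k}\theta_m\theta_kd_{mk}^2=2v(\theta)$. Since $K$ is odd, $\hat\Delta$ is antisymmetric, and so $\sum_k\theta_k\mathcal C(\theta,k)=0$. As $\mathcal C$ is convex and continuous in $\theta$, the minimax theorem gives
$$\max_k\mathcal C(\hat\theta,k)=\max_\nu\min_\theta\sum_k\nu_k\mathcal C(\theta,k)\le0,$$
where $\nu$ ranges over probability vectors. Now (6), with $A=\Sigma$ and $A=\hat\Sigma_k$, yields
$$\|\tilde\Sigma-\Sigma\|^2-\ell_k^2=\mathcal C(\hat\theta,k)+\sum_m\hat\theta_m\Big(\ell_m^2-\ell_k^2-\hat\Delta(m,k)-\frac12d_{mk}^2\Big),$$
and the result follows. ∎

### Three lemmas

**Lemma 6.1.** *Let $H$ be a symmetric matrix and $E$ an orthogonal projector.*

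*(i) For every matrix $Y$, $N(HY)^2\le\kappa\|\Sigma\|\,\|H\Sigma H\|\,\|Y\|^2$.*

*(ii) If $A$ is symmetric and $(I-E)A(I-E)=0$, then $A$ is the symmetric part of $EY$ for some $Y$ with $\|Y\|^2\le2\|A\|^2$. Consequently $N(A)^2\le2\kappa\|\Sigma\|\,\|E\Sigma E\|\,\|A\|^2$.*

*(iii) $\mathbb E(x_1^\top Hx_2)^4\le\kappa^2\|\Sigma^{1/2}H\Sigma^{1/2}\|^4$.*

*Proof.* (i) Let $Y=\sum_r\sigma_ru_rv_r^\top$ be a singular value decomposition. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|x^\top HYx\|_{L^2}\le\sqrt\kappa\sum_r\sigma_r(u_r^\top H\Sigma Hu_r)^{1/2}(v_r^\top\Sigma v_r)^{1/2}.$$
Hölder's inequality with exponents $2,4,4$ bounds the sum by $\|Y\|\,\|H\Sigma H\|^{1/2}\|\Sigma\|^{1/2}$.

(ii) Take $Y=EAE+2EA(I-E)$ and apply (i).

(iii) For $G\succeq0$, diagonalization and Minkowski's inequality give $\mathbb E(x^\top Gx)^2\le\kappa(\operatorname{tr}G\Sigma)^2$. Conditioning on $x_2$ bounds the left side of (iii) by $\kappa\,\mathbb E(x_2^\top H\Sigma Hx_2)^2$. Take $G=H\Sigma H$. ∎

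**Lemma 6.2.** *Fix $m,k$. Let $B=P_m-P_k$, $D=\Pi_m-\Pi_k$ and $d=d_{mk}=\|BS\|$. Let $E$ be the orthogonal projector onto the range of $D$, and put*
$$\delta=\|E\Sigma E\|,\qquad\rho=\ell_m+\ell_k+\|S-\Sigma\|,\qquad r=\min(\delta,\rho).$$
*Then*
$$h(B)\le2\kappa\|\Sigma\|r,\qquad\|ESE\|\le4s^{-3}d,\qquad N(BS)\le6\sqrt{\kappa\|\Sigma\|r}\;d.$$

*Proof.* **First bound.** Centring a kernel in each variable does not increase its $L^2$ norm, and
$$\langle B(x_1x_1^\top),x_2x_2^\top\rangle=(x_1^\top Dx_2)\big(x_1^\top(\Pi_m+\Pi_k)x_2\big).$$
By Lemma 6.1(iii), $h(B)\le2\kappa\|\Sigma\|\,\|\Sigma^{1/2}D\Sigma^{1/2}\|$. The last norm is at most $\delta$, because $D=EDE$ and $\|D\|_{\rm op}\le1$. It is also at most $\ell_m+\ell_k$, because $D=Q_k-Q_m$ and
$$\|\Sigma^{1/2}Q_k\Sigma^{1/2}\|=\|Q_k\Sigma Q_k\|=\|Q_k(\Sigma-\hat\Sigma_k)Q_k\|\le\ell_k.\tag{7}$$

**Second bound.** We have $D\hat\Sigma_m=Q_k(BS)$ and $D\hat\Sigma_k=Q_m(BS)$, so
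$$\|D\hat\Sigma_m\|\le d,\qquad\|D\hat\Sigma_k\|\le d.\tag{8}$$
The matrix $D^2\Pi_m=\Pi_m-\Pi_m\Pi_k\Pi_m$ is symmetric. Hence $D^2$, and with it $E$, commutes with $\Pi_m$, and likewise with $\Pi_k$. From $s^2E\preceq D^2\preceq2(\Pi_m+\Pi_k)$ we get $s^2E\preceq2(E\Pi_m+E\Pi_k)$, where $E\Pi_m$ and $E\Pi_k$ are projectors. Multiply on both sides by $S^{1/2}$ and take norms:
$$s^2\|ESE\|\le2\|E\hat\Sigma_mE\|+2\|E\hat\Sigma_kE\|\le4d/s.$$
The last step uses (8) and $\|EA\|\le\|DA\|/s$.

**Third bound.** The matrix $BS$ is the symmetric part of $DS(\Pi_m+\Pi_k)$, so $(I-E)(BS)(I-E)=0$. Lemma 6.1(ii) gives the bound with $\delta$.

For the bound with $\rho$ we may assume $d>0$, so that $\rho\ge d>0$. Let $\phi=d/\rho$, and let $F$ be the spectral projector of $D$ for the interval $[-\phi,\phi]$. By (8) and $\|\Sigma-\hat\Sigma_k\|\le\rho$,
$$\|(I-F)\Sigma(I-F)\|\le d/\phi+\rho=2\rho,\qquad\|FD\Sigma DF\|\le\phi d+\phi^2\rho=2d^2/\rho.$$
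Put $A=P_k(BS)$ and write
$$BS=(BS-A)+(A-FAF)+FAF.$$
The first two terms have norm at most $d$. Lemma 6.1(ii), applied with $Q_k$ and with $I-F$, together with (7), bounds the seminorm of each by $2\sqrt{\kappa\|\Sigma\|\rho}\,d$.

For the third term, $A=-\Pi_kW\Pi_k$ with $W=S-\hat\Sigma_m$. Since $\Pi_mW\Pi_m=0$ and $\|W\|\le\rho$, the matrix $W$ is the symmetric part of $Q_mY$ with $\|Y\|^2\le2\rho^2$. As $-\Pi_kQ_m=DQ_m$, the matrix $FAF$ is the symmetric part of $FD\,(Q_mY\Pi_kF)$. Lemma 6.1(i) gives $N(FAF)^2\le4\kappa\|\Sigma\|\rho d^2$. Adding the three bounds concludes the proof. ∎

The criteria $\hat R_j$ are dependent, since each involves $S$. The next lemma replaces the usual binomial bound for a median.

**Lemma 6.3.** *Let $t\ge1$ and $K\ge21$. For each $j$, consider three events depending on block $j$ only, each of probability at most $t^{-2}$. Let $O$ be the set of those $j$ for which the first event occurs. For each symmetric matrix $A$, let $\mathcal B_j(A)$ be a set, depending measurably on $A$, with $\mathbb P(\zeta_j\in\mathcal B_j(A))\le t^{-2}$. Define*
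$$f_j=S-\sum_{l\ge j,\ l\notin O}w_l\zeta_l,\qquad g_j=\sum_{l>j,\ l\notin O}w_l\zeta_l.$$
*Call $j$ regular if none of its three events occurs and $\zeta_j\notin\mathcal B_j(f_j)\cup\mathcal B_j(g_j)$. With probability at least $1-5^Kt^{-K/5}$, more than $K/2$ indices are regular.*

*Proof.* Consider at most $K$ events adapted to a filtration, each of conditional probability at most $t^{-2}$ given the past. A union bound over subsets shows that $K/10$ or more of them occur with probability at most $2^Kt^{-K/5}$. This applies to each of the three given families.

Fix a deterministic set $J\subset\{1,\dots,K\}$, and define $f_j^J,g_j^J$ for $j\notin J$ with $J$ in place of $O$. Then $f_j^J$ depends only on the blocks in $J$ and the blocks $l<j$. Revealing the blocks in $J$ first, and then the others in increasing order, we can apply the bound to the events $\{\zeta_j\in\mathcal B_j(f_j^J)\}$, $j\notin J$. Decreasing order treats the events $\{\zeta_j\in\mathcal B_j(g_j^J)\}$.

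After a union bound over $J$, the total failure probability is at most $(3+2\cdot2^K)2^Kt^{-K/5}\le5^Kt^{-K/5}$. Outside the failure event, take $J=O$. Each of the five families then excludes fewer than $K/10$ indices. ∎

For a regular $j$ we have $S-w_j\zeta_j=f_j+g_j$. On the event of the lemma, (5) therefore gives, with $B=P_m-P_k$,
$$e_{mk}\le2\max_{j\text{ regular}}\Big(|\langle Bf_j,\zeta_j\rangle|+|\langle Bg_j,\zeta_j\rangle|+|H_j(B)|\Big).\tag{9}$$
The regular blocks have total weight at least $Kn_0/(2n)\ge1/4$. Since every $S_j$ is non-negative definite, we also have, for $\Psi\succeq0$,
$$\langle\Psi,S\rangle\ge\frac14\min_{j\text{ regular}}\langle\Psi,S_j\rangle.\tag{10}$$
Discarding terms by positivity in this way is the idea of the small-ball method [KM].

### Proof of Theorem 4.1

Fix $m,k$, keep the notation of Lemma 6.2 and write $h=h(B)$. Let $\Psi=E\Sigma E/\delta$, with $\Psi=0$ if $\delta=0$. Then $\Psi\succeq0$ and $\langle\Psi,\Sigma\rangle=\delta$. Independence and Lemma 6.1(i) give
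$$\mathbb EN(B\zeta_j)^2=\frac{h^2}{n_j},\qquad\mathbb EH_j(B)^2=\frac{2n_jh^2}{n^2(n_j-1)}\le\frac{h^2}{n_0^2},\qquad\mathbb E\langle\Psi,\zeta_j\rangle^2\le a\delta.$$
By Markov's inequality, Lemma 6.3 applies to the events
$$N(B\zeta_j)>\frac{th}{\sqrt{n_0}},\qquad|H_j(B)|>\frac{th}{n_0},\qquad\langle\Psi,\zeta_j\rangle<-t\sqrt{a\delta},$$
and to the sets $\mathcal B_j(A)=\{Z:|\langle BA,Z\rangle|>tN(BA)/\sqrt{n_0}\}$. We work on the event of that lemma.

By the triangle inequality and the definition of $O$,
$$N(Bf_j)\le N(BS)+th/\sqrt{n_0},\qquad N(Bg_j)\le th/\sqrt{n_0}.$$
Thus (9) and Lemma 6.2 yield
$$e_{mk}\le\frac{2tN(BS)}{\sqrt{n_0}}+\frac{6t^2h}{n_0}\le12t\sqrt{ar}\,d+12t^2ar.\tag{11}$$
For regular $j$ we have $\langle\Psi,S_j\rangle\ge\delta-t\sqrt{a\delta}\ge(\delta-t^2a)/2$. Since $\langle\Psi,S\rangle\le\|ESE\|$, inequality (10) and Lemma 6.2 give
$$\delta\le32s^{-3}d+t^2a.\tag{12}$$

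Let $\tau$ be the smallest $t\ge1$ for which (11) and (12) hold for all pairs $m,k$. Their right sides are continuous and non-decreasing in $t$. Since $M\le e^K$,
$$\mathbb P(\tau>t)\le M^25^Kt^{-K/5}\le(t_0/t)^{K/5},\qquad t_0=(5e^2)^5.$$
As $K\ge21$, it follows that $\mathbb E\tau^4\le C$ and $\mathbb P(\tau>e^5t_0)\le e^{-K}$.

For $0<\varepsilon\le1/2$, inequality (11) implies
$$e_{mk}\le\frac\varepsilon2d^2+\frac{78}\varepsilon\tau^2ar.\tag{13}$$
Using $r\le\delta$, inequality (12) and Young's inequality, we obtain for all pairs
$$e_{mk}\le\varepsilon d_{mk}^2+C\varepsilon^{-3}s^{-6}\tau^4a^2.\tag{14}$$
With $\varepsilon=1/2$, Proposition 3.2 gives (3) and its version in probability.

Finally $r\le\rho\le2\ell_k+d+\|S-\Sigma\|$, so (13) also gives
$$e_{mk}\le\frac12d_{mk}^2+C\tau^2a\big(\ell_k+\|S-\Sigma\|\big)+C\tau^4a^2.$$
Take $k$ with $R(k)=R^*$. Proposition 3.2 and the Cauchy–Schwarz inequality prove (4). ∎

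### Proof of Theorem 4.2

As in [BY], a maximal inequality along the chain and a slicing argument replace the union bound. By homogeneity we may rescale $x$ so that $a=1$.

Give the label $0$ to a model of risk $R^*$. The models containing it form one chain, and those contained in it form another. We treat either chain, labelled $0,1,\dots,q$ moving away from the oracle. For $m\le m'$, let
$$E_{mm'}=(\Pi_{m'}-\Pi_m)^2,\qquad\delta_{mm'}=\|E_{mm'}\Sigma E_{mm'}\|,\qquad B_{mm'}=P_{m'}-P_m.$$
The $E_{mm'}$ are projectors, orthogonal to each other for adjacent intervals. Hence $\delta_{mm'}^2$ is superadditive. The $P_m$ are nested orthogonal projectors, so $\|B_{mm'}A\|^2$ is additive. We abbreviate $E_m=E_{0m}$, $\delta_m=\delta_{0m}$, $B_m=B_{0m}$ and $d_m=\|B_mS\|$. Both $\delta_m$ and $d_m$ are non-decreasing, and $\|E_mSE_m\|\le d_m$.

**Step 1: linear terms.** On symmetric matrices define the seminorms
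$$N_m(A)=\max_j\Big(\mathbb E\max_{m'\le m}\langle B_{m'}A,\zeta_j\rangle^2\Big)^{1/2}.$$
The maximum over $j$ involves at most two distinct terms, one for each block size. By Lemma 6.1(ii),
$$\mathbb E\langle B_{mm'}A,\zeta_j\rangle^2\le2\Big[(\delta_{mm'}^2)^{1/3}\big(\|B_{mm'}A\|^2\big)^{2/3}\Big]^{3/2}.$$
The bracket is superadditive by Hölder's inequality. Proposition 2.1 gives
$$N_m(A)\le C\sqrt{\delta_m}\,\|B_mA\|.\tag{15}$$

**Step 2: bilinear terms.** Let $J,J'$ be disjoint finite sets indexing independent copies of $x$. We claim that
$$\mathbb E\max_{m'\le m}\Big(\sum_{i\in J,\,i'\in J'}\langle B_{m'}U_i,U_{i'}\rangle\Big)^2\le C|J||J'|\kappa^2\|\Sigma\|^2\delta_m^2.\tag{16}$$
Put $W_m^{ii'}=x_i^\top\Pi_mx_{i'}$ and $Z_m=\sum\epsilon_i\epsilon_{i'}(W_m^{ii'})^2$, where the $\epsilon_i$ are independent random signs and sums run over $J\times J'$. Symmetrizing in $J$ and then in $J'$ bounds the left side of (16) by $16\,\mathbb E\max_{m'\le m}(Z_{m'}-Z_0)^2$.

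By Lemma 6.1(iii),
$$\mathbb E(W_{m'}^{ii'}-W_m^{ii'})^4\le\kappa^2\delta_{mm'}^4,\qquad\mathbb E(W_0^{ii'})^4\le\kappa^2\|\Sigma\|^4.$$
By Proposition 2.1, the variable $\Gamma=\sum\max_{m\le q}(W_m^{ii'})^4$ therefore satisfies $\mathbb E\Gamma\le C|J||J'|\kappa^2\|\Sigma\|^4$.

Conditionally on the observations, Khintchine's inequality (used twice) and the Cauchy–Schwarz inequality give
$$\mathbb E_\epsilon(Z_{m'}-Z_m)^4\le9\Big(\sum\big[(W_{m'}^{ii'})^2-(W_m^{ii'})^2\big]^2\Big)^2\le144\,\Gamma\sum(W_{m'}^{ii'}-W_m^{ii'})^4.$$
So Proposition 2.1 applies to $Z_m/\Gamma^{1/4}$, with $0/0=0$, $\gamma=4$ and $\beta=2$. It yields
$$\mathbb E\Big[\Gamma^{-1}\max_{m'\le m}(Z_{m'}-Z_0)^4\Big]\le C|J||J'|\kappa^2\delta_m^4.$$
The Cauchy–Schwarz inequality and the bound on $\mathbb E\Gamma$ now prove (16).

A sum over $i\ne i'\in I_j$ equals four times the average, over all $J\subset I_j$, of the corresponding sum over $J\times(I_j\setminus J)$. Since $a=1$, (16) and Minkowski's inequality give
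$$\mathbb EN_m(\zeta_j)^2\le C\delta_m^2,\qquad\mathbb E\max_{m'\le m}H_j(B_{m'})^2\le C\delta_m^2.\tag{17}$$

**Step 3: slicing.** Suppose that $\mathbb E\max_{m'\le m}Y_{m'}^2\le y_m^2$ for non-decreasing numbers $y_m\ge0$. Grouping the indices according to $2^\nu\le1+y_m<2^{\nu+1}$, we get
$$\mathbb E\max_m\frac{Y_m^2}{(1+y_m)^{7/3}}\le\sum_{\nu\ge0}4^{\nu+1}2^{-7\nu/3}\le C.$$
By Markov's inequality and (17), for $C$ large enough the events
$$\{\exists m:\ N_m(\zeta_j)>Ct(1+\delta_m)^{7/6}\},\qquad\{\exists m:\ |H_j(B_m)|>Ct(1+\delta_m)^{7/6}\}$$
have probability at most $t^{-2}$. They are the first two events for Lemma 6.3. For the same reason we may take
$$\mathcal B_j(A)=\{Z:\ |\langle B_mA,Z\rangle|>Ct(1+N_m(A))^{7/6}\text{ for some }m\}.$$

To define the third event, mark for each $\nu\ge0$ the first $m$, if any, with $2^{\nu+3}t^2\le\delta_m<2^{\nu+4}t^2$. Let $\Psi_m=E_m\Sigma E_m/\delta_m$. The third event is that $\langle\Psi_m,S_j\rangle<\delta_m/2$ for some marked $m$. This variable has mean $\delta_m$ and variance at most $\delta_m$, so the event has probability at most $\sum_{m\text{ marked}}4/\delta_m\le t^{-2}$.

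**Step 4: conclusion.** We work on the event of Lemma 6.3. By (10), $\delta_m\le8d_m$ for marked $m$. By monotonicity, $\delta_m\le16d_m+8t^2$ for all $m$.

Fix $m$ and put $z=d_m+t^2\ge1$, so that $1+\delta_m\le Cz$. By (15) and the definition of $O$,
$$N_m(f_j)+N_m(g_j)\le N_m(S)+Ct(1+\delta_m)^{7/6}\le Ctz^{3/2}.$$
Inequality (9) and Young's inequality with exponents $8/7$ and $8$ give
$$e_{m0}\le Ct^{13/6}z^{7/4}\le\frac{z^2}4+Ct^{18}\le\frac{d_m^2}2+Ct^{18}.$$
Apply this to both chains. By Proposition 3.2, for every $t\ge1$,
$$\mathbb P\big(\|\tilde\Sigma-\Sigma\|^2-\ell_0^2>Ct^{18}\big)\le2\cdot5^{101}\,t^{-101/5}.$$
Since $101/5>18$, integration gives $\mathbb E\|\tilde\Sigma-\Sigma\|^2\le R^*+C$. In the original scale the remainder is $Ca^2$, and $a\le202\kappa\|\Sigma\|/n$. ∎

### Proof of Corollary 4.3

Let $(v_r)$ be an orthonormal basis of the range of $\Pi_m$ which diagonalizes $\Sigma_m$. Then
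$$\mathbb E\|\Pi_mU_1\Pi_m\|^2\ge\sum_r\operatorname{Var}\big((v_r^\top x)^2\big)\ge\eta\|\Sigma_m\|^2.$$
By (2) and Pythagoras' theorem, $R^*\ge\eta\|\Sigma\|^2/n$. Insert this in the two theorems. ∎

### Proof of Proposition 4.4

Let $z$ be the last term of (14) and let $k$ minimize $\ell_k$. By (14), $\hat\Delta(k,m)-\varepsilon d_{km}^2\le z$ for every $m$. By definition of $\check m$, it follows that $\hat\Delta(\check m,k)-\varepsilon d_{\check mk}^2\le z$. Using (14) again, and $d_{\check mk}\le2\ell_{\check m}$, we get
$$\ell_{\check m}^2\le\ell_k^2+8\varepsilon\ell_{\check m}^2+2z.$$
Since $(1-8\varepsilon)^{-1}=1+\alpha^{-1}$, taking expectations concludes the proof. ∎

### Proof of Theorem 4.5

Any finite family of subspaces can be obtained from suitable functions $g_\lambda$, so we specify the projectors directly.

For (a) and (b), let $x=\varsigma\,(1,y^\top)^\top\in\mathbb R^{1+q}$, where $y\sim\mathcal N(\mu,bI_q)$ and $\varsigma$ is an independent random sign. Then $x$ is centred, $\kappa\le3$, and
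$$\Sigma=\begin{pmatrix}1&\mu^\top\\\mu&\Sigma'\end{pmatrix},\qquad S=\begin{pmatrix}1&\bar y^\top\\\bar y&S'\end{pmatrix},$$
with $\Sigma'=\mu\mu^\top+bI_q$ and $S'=n^{-1}\sum_iy_iy_i^\top$. The signs carry no information on $\mu$. Put $\sigma^2=b/n$. If $\bar\mu$ is the average of the two off-diagonal blocks of $\bar\Sigma$, viewed as vectors, then $\|\bar\Sigma-\Sigma\|^2\ge2|\bar\mu-\mu|^2$.

**(a)** We use the two-point argument of Brown and Low [BL]. Take $q=1$, the projectors $\operatorname{diag}(1,0)$ and $I_2$, and $\mu\in\{0,2\sigma\}$. For $\mu=0$ the small model has risk $b^2$. For $\mu=2\sigma$ the large model has risk at most $2\sigma^2+18b^2$.

Let $c_0=e^{-4}/4$. If $\mathbb E_0\bar\mu^2\ge c_0\sigma^2$, the excess risk at $\mu=0$ is at least $2c_0\sigma^2-b^2$. Otherwise, since the likelihood ratio has second moment $e^4$, the Cauchy–Schwarz inequality gives $|\mathbb E_{2\sigma}\bar\mu|\le\sigma/2$. The excess risk at $\mu=2\sigma$ is then at least $\frac52\sigma^2-18b^2$.

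Choose $b=c_0/(18n)$. In both cases the excess risk is at least $c_0^2/(18n^2)$, and $\|\Sigma\|^2\le2$.

**(b)** Let $q=\lfloor\log M/\log21\rfloor$, so that $2\le q\le\sqrt n$. Let $\mathcal V$ be a maximal set of unit vectors of $\mathbb R^q$ with $|v\pm v'|\ge1/10$ for distinct $v,v'$. Comparing volumes gives $|\mathcal V|\le21^q\le M$. Take
$$\Pi_v=\operatorname{diag}(1,\,I_q-vv^\top),\qquad v\in\mathcal V.$$
The non-zero singular values of $\Pi_v-\Pi_{v'}$ equal $|v-v'||v+v'|/2\ge1/15$.

Give $\mu$ the prior $\mathcal N(0,9\sigma^2I_q)$, and let $\bar{\mathbb E}$ denote the joint expectation. The Bayes risk for $\mu$ is $0.9\,q\sigma^2$, so
$$\bar{\mathbb E}\|\bar\Sigma-\Sigma\|^2\ge1.8\,q\sigma^2.$$
On the other hand, with $\xi=\bar y-\mu$,
$$\ell_v^2\le2\big(|\xi|^2-(v^\top\xi)^2+(v^\top\mu)^2\big)+\|S'-\Sigma'\|^2+(b+|\mu|^2)^2.$$
Since $q^2\le n$, the last two terms have joint expectation at most $Cb^2$.

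Let $v_*$ be the unit vector along the component of $\xi$ orthogonal to $\mu$. Then $\bar{\mathbb E}(v_*^\top\xi)^2=(q-1)\sigma^2$. By maximality, some $v\in\mathcal V$ lies within $1/10$ of $\pm v_*$. It satisfies
$$(v^\top\xi)^2\ge(v_*^\top\xi)^2-|\xi|^2/5,\qquad(v^\top\mu)^2\le|\mu|^2/100.$$
Therefore
$$\bar{\mathbb E}\min_v\ell_v^2\le2\sigma^2(1+0.2q+0.09q)+Cb^2\le1.58\,q\sigma^2+Cb^2.$$
The average excess is thus at least $0.22\,qb/n-Cb^2$. For $b=c_1q/n$, with $c_1$ a small universal constant, this is at least $cq^2/n^2$, while $\bar{\mathbb E}\|\Sigma\|^2\le C$. Hence the asserted inequality holds for some value of $\mu$.

**(c)** Take the two coordinate axes of $\mathbb R^2$, and the centred Gaussian laws with covariances $\operatorname{diag}(1+u,1)$ and $\operatorname{diag}(1,1+u)$, where $u=n^{-1/2}$. Under either law $R^*\le1+8/n$. Both models have loss at least $1$, and the model which drops the larger variance has loss at least $1+2u$.

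The Kullback divergence between the two samples is $nu^2/(2+2u)\le1/2$. By Pinsker's inequality, any rule chooses the wrong model with probability at least $1/4$ under one of the two laws. Its risk under that law is at least $1+u/2$. ∎
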